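# An $O(\log k)$-Approximation for Tours That Leave Only Small Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tour cover of an edge-weighted graph is a closed walk whose removal leaves only isolated vertices. We ask what happens when the walk may leave components of up to $k$ vertices. Threshold rounding of the cut relaxation gives the factor $3(k+1)/2$, and this relaxation has integrality gap at least $k+1$. We give a randomized algorithm with expected approximation factor $O(\log k)$ for arbitrary nonnegative weights, both for tours and for trees. Its running time is $2^{O(k)}$ times a polynomial. For unit weights and fixed $k$, we obtain the same factor in randomized polynomial time for tours and trees that meet every path on $k$ vertices. For large $k$, this improves Fujito's factor $k$ for the unweighted connected $k$-path vertex cover problem.

## 1 Introduction

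Let $G=(V,E)$ be a connected graph on $n$ vertices with weights $c:E\to\mathbb{Q}_+$, and let $k$ be a positive integer. A *tour* is a closed walk, possibly a single vertex, and it pays for each traversal of an edge. A tour or tree $T$ is *$k$-separating* if every component of $G-V(T)$ has at most $k$ vertices. We look for a $k$-separating tour of minimum weight.

For $k=1$ this is the tour cover problem, for which Arkin, Halldórsson and Hassin [1] gave the factor 5.5. Könemann, Konjevod, Parekh and Sinha [14] reached 3 using the constraints $x(\delta(S))\ge2$ for sets $S$ that contain an edge. Nguyen [17] showed that the constraints with $|S|=2$ suffice for the factor 3.5. He buys a cheap forest, observes that an optimal tour visits each of its components, and joins the components afterwards.

The next layers of these constraints, given by connected sets with $|S|=k+1$, belong to $k$-separating tours. To our knowledge, these tours have not been studied for $k\ge2$. For fixed $k$, Slavík's algorithm for visiting groups of bounded size [18] gives the factor $3(k+1)/2$, whose constant can be lowered marginally by [13]. The cut constraints alone cannot give a sublinear factor. In a large complete graph with unit weights, the value $2/((k+1)(n-k-1))$ on every edge satisfies all cuts with more than $k$ vertices on each side. Its weight is about $n/(k+1)$, while a $k$-separating tour has weight at least $n-k$.

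Several neighbouring problems have been studied. For trees and $k=1$ the factor 2 is known [8]. If the deleted vertices need not be connected, we obtain the *$k$-vertex separator problem*. Lee [15] approximated it within $O(\log k)$ and deduced the same factor for meeting all paths on $k$ vertices; see [12] for further applications. The *connected $k$-path vertex cover problem* asks for a smallest connected set that meets all such paths. The best factor we know of is $k$, proved for graphs of girth at least $k$ in [16] and for all graphs by Fujito [9].

Connecting a good separator afterwards does not solve these problems. Take a spider with unit weights whose legs have $k+1$ vertices each. The centre and the tips form a separator within one vertex of the minimum, but a tour through them costs $k+1$ times the optimum.

In this paper we show that connectivity can be had at Lee's factor. For $k\ge2$ we give a randomized $O(\log k)$-approximation for $k$-separating tours and trees with arbitrary nonnegative weights (Theorem 2). With unit weights we obtain the same factor for meeting all paths on $k$ vertices (Theorem 3). The factors hold in expectation, and the running times are polynomial for fixed $k$. Our constants are large, so we improve nothing for small $k$, and in particular nothing for tour cover itself.

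We borrow several ideas. Spreading constraints come from [7, 15], clustering in random order from [3], and lazy separation from [4]. Intersecting independent samples is a standard amplification device, used for example in [5]. The reduction in Section 3 adapts that of Lee [15], and the final joining of components follows [1, 17].

The new point is how we pay for connecting the boundary of a cluster. Every sampled set comes with edges that connect its boundary. We cut these edges into pieces which the fractional solution visits to an extent of at least about $1/\log k$, and we use only the pieces that are needed. Such pieces are small enough to behave like single vertices during clustering. They are also large enough to be joined at a loss of $O(\log k)$. The two logarithmic losses therefore add instead of multiplying.

We use the following notation. For $S\subseteq V$, the set $\delta(S)$ consists of the edges leaving $S$, and $N[S]$ is $S$ together with its neighbours. For a vertex $w$ we put
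$$N_w[S]=N[S]\cup\{w\},\qquad \partial_wS=N_w[S]\setminus S .$$
A vertex set is *connected* if it induces a connected subgraph. For $x\in\mathbb{R}^E$ we write $x(F)=\sum_{e\in F}x_e$ and $c(x)=\sum_e c_ex_e$. The minimum weight of a tree containing $X\subseteq V$ is $\mathrm{st}(X)$. We need three known facts.

- **Fact A** [10]. If $x\ge0$ and $x(\delta(U))\ge1$ for every $U$ that separates two vertices of $X$, then $\mathrm{st}(X)\le2c(x)$.
- **Fact B** [2]. On graphs of bounded treewidth, a linear function can be minimized in polynomial time over the vertex and edge sets satisfying a fixed monadic second-order formula. Note that a graph with no path on $\ell$ vertices has treewidth less than $\ell$, by depth-first search.
- **Fact C** [11]. For a 0/1 polytope, polynomially many calls to a linear optimization oracle suffice either to separate a given point from the polytope or to write it as a convex combination of vertices.

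Section 2 describes and analyses the algorithm. Section 3 applies it to paths.

## 2 An $O(\log k)$-Approximation Algorithm

### 2.1 The Relaxation and the First Three Steps

With Section 3 in mind, we treat a slightly more general problem. We are given a set $M\subseteq V$ of *marked* vertices such that $G-M$ has no path on $k$ vertices. A set $X$ is a *separator* if every component of $G-X$ has at most $k$ marked vertices. The original problem is the case $M=V$.

Fix a root $\rho$, and let $T^*$ be a minimum weight tree that contains $\rho$ and whose vertex set is a separator. Marking $\rho$ does not affect $T^*$, so we assume $\rho\in M$.

For $x\ge0$ and $Q\subseteq V$ let
$$f(Q)=\min\{x(\delta(U)):\ Q\subseteq U\subseteq V\setminus\{\rho\}\},$$
with $f(Q)=\infty$ if $\rho\in Q$. The function $f$ is monotone, and $f(Q\cup Q')\le f(Q)+f(Q')$. Each value is found by one minimum cut computation.

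A *window* is a set $D=(V\setminus M)\cup A$ with $A\subseteq M\setminus\{\rho\}$ and $|A|\le8k$. Put $\ell=9k^2$. A path inside a window has at most $8k+(8k+1)(k-1)<\ell$ vertices.

For $w\in M$ and a window $D$, a *configuration* is a pair $(S,F)$ with $S\subseteq D$ and $F\subseteq E$ such that

1. $|S\cap M|\le k$;
2. every vertex of $\partial_wS$ is joined to $V\setminus D$ by a path in $F$, possibly of length zero.

Let $P(w,D)\subseteq\mathbb{R}^D\times\mathbb{R}^E$ be the convex hull of the incidence vectors of the configurations.

Our linear program has variables $x_e\in[0,1]$ for $e\in E$, and $a_{wv}\in[0,1]$ for $w\in M$ and $v\in V$. The variable $a_{wv}$ expresses that $w$ and $v$ are left in the same component. We minimize $c(x)$ subject to

$$\sum_{v\in M}a_{wv}\le k,\quad a_{w\rho}=0\qquad(w\in M),\tag{1}$$
$$\sum_{w\in M}a_{wv}\le k\qquad(v\in V),\tag{2}$$
$$f(Q)\ge a_{wu}-a_{wv}\qquad(w\in M,\ Q\text{ connected},\ v\in Q,\ u\in N[Q]),\tag{3}$$
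$$f(Q)\ge 1-a_{wv}\qquad(w\in M,\ Q\text{ connected},\ v,w\in Q),\tag{4}$$
$$\big((a_{wv})_{v\in D},\,x\big)\in P(w,D)\qquad(w\in M,\ D\text{ a window}).\tag{5}$$

Each inequality in (3) and (4) stands for a family of cut constraints.

**Lemma 1.** *The program has a solution of weight $c(T^*)$.*

*Proof.* Let $x$ be the incidence vector of $T^*$. Let $K_w$ be the vertex set of the component of $G-V(T^*)$ containing $w$, with $K_w=\emptyset$ if $w\in V(T^*)$. Set $a_{wv}=1$ if $v\in K_w$, and $a_{wv}=0$ otherwise. Then (1) and (2) hold.

If $Q$ meets $T^*$, then $f(Q)\ge1$. Otherwise $Q$ lies in one component of $G-V(T^*)$. This component is $K_w$ whenever $w\in Q$ or $N[Q]$ meets $K_w$. This gives (3) and (4).

Finally, a vertex of $\partial_w(K_w\cap D)$ lies either outside $D$ or on $T^*$, and $T^*$ contains $\rho\notin D$. So $(K_w\cap D,E(T^*))$ is a configuration, which gives (5). ∎

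We shall need only some of the constraints. For a point satisfying (1), the set
$$D_w=(V\setminus M)\cup\{v\in M:\ a_{wv}\ge1/8\}$$
is a window. We call a point $(x,a)$ with entries in $[0,1]$ *admissible* if it satisfies

- constraints (1) and (2);
- constraints (3) and (4) whenever $|Q|\le\ell$ and $Q\setminus\{v\}\subseteq D_w$, which includes all singletons $Q$;
- constraint (5) for $D=D_w$.

For an admissible point, each $w\in M$ has a distribution $\mu_w$ on the configurations for $(w,D_w)$ with
$$\Pr[v\in S]=a_{wv}\quad(v\in D_w),\qquad \Pr[e\in F]=x_e\quad(e\in E).$$

**Lemma 2.** *For fixed $k$, an admissible point with $c(x)\le c(T^*)$ and its distributions $\mu_w$ can be found in polynomial time. If $M=V$, the time is $2^{O(k)}$ times a polynomial independent of $k$.*

*Proof.* We first minimize a linear function over $P(w,D)$. Adding edges to $F$ preserves a configuration, so we take all edges with negative coefficient and reset their coefficients to zero. We identify $V\setminus D$ into one vertex $z$, delete loops, and keep the cheapest edge of each parallel class. The resulting graph has treewidth at most $\ell$. The two conditions on a configuration are expressible in monadic second-order logic, so Fact B applies.

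If $M=V$, then $|D|\le8k$ and we can enumerate instead. For every $S\subseteq D$ with $|S|\le k$, and every $I$ with $D\cap\partial_wS\subseteq I\subseteq D$, we compute a minimum spanning tree on $I\cup\{z\}$ if one exists.

By Fact C, we can therefore test (5) for $D_w$ and obtain either $\mu_w$ or a violated inequality. The required constraints (3) and (4) are tested by minimum cuts. There are $n^{O(\ell)}$ triples $(w,Q,v)$ to consider, and at most $2^{8k}n^2$ if $M=V$.

Scale $c$ to be integral. For an integer $\beta$, run the ellipsoid method [11] on the full program with the extra constraint $c(x)\le\beta$. Stop as soon as the current point is admissible and has weight at most $\beta$. Until then, every query is answered by a violated inequality. The program is described by inequalities of polynomial encoding length, because each $P(w,D)$ is a 0/1 polytope. Hence, after polynomially many queries, we either stop or learn that the program is infeasible. By Lemma 1, the latter implies $\beta<c(T^*)$. Binary search on $\beta$ completes the proof. ∎

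Fix such a point. We next define a deterministic set that keeps the cluster of $w$ away from vertices with small $a_{wv}$. Let
$$Y=\{v\in V:\ f(\{v\})\ge1/(4\ell)\}.$$
Let $S_{w,0}$ be the set of last vertices of the paths $v_0v_1\dots v_i$, with $i\ge0$, such that $a_{wv_0}\ge1/2$ and $v_1,\dots,v_i\notin Y$.

**Lemma 3.** *Every $v\in S_{w,0}$ has $a_{wv}>1/4$. Every $v\in\partial_wS_{w,0}$ belongs to $Y$ and has $a_{wv}<1/2$.*

*Proof.* We argue by induction along such a path. Suppose that $v_0,\dots,v_{i-1}$ have values above $1/4$. They then lie in $D_w$, so $i<\ell$. By (3) for singletons, each step lowers the value by less than $1/(4\ell)$. Hence $a_{wv_i}>1/4$.

Now let $v\in\partial_wS_{w,0}$. Since $v\notin S_{w,0}$, we have $a_{wv}<1/2$. If $v$ has a neighbour in $S_{w,0}$, then $v\in Y$, since otherwise a path could be extended to $v$. If $v=w$, then (4) gives $f(\{w\})>1/2$, and again $v\in Y$. ∎

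Put $L=\lceil6\ln k\rceil+13$. The algorithm begins as follows.

**Step 1.** Compute an admissible point and the distributions $\mu_w$ by Lemma 2.

**Step 2.** For each $w\in M$, draw $(S_{w,1},F_{w,1}),\dots,(S_{w,L},F_{w,L})$ from $\mu_w$, all draws being independent. Set
$$B_w=S_{w,0}\cap S_{w,1}\cap\dots\cap S_{w,L}.$$

**Step 3.** Order $M$ uniformly at random. The *owner* of a vertex $v$ is the first $w$ with $v\in N_w[B_w]$, if there is one. Let $X$ be the set of vertices $v$ that have an owner $w$ and satisfy $v\notin B_w$.

**Lemma 4.** *The set $X$ is a separator and contains $\rho$.*

*Proof.* Every marked vertex has an owner, since $w\in N_w[B_w]$. No $B_w$ contains $\rho$, so $\rho\in X$.

Let $K$ be a component of $G-X$ that contains a marked vertex, and let $w$ be the earliest owner of a vertex of $K$. By this choice, $w$ owns every vertex of $K\cap N_w[B_w]$. These vertices are outside $X$, so they lie in $B_w$. Thus $K$ meets $B_w$ and avoids $\partial_wB_w$. As $K$ is connected, $K\subseteq B_w\subseteq S_{w,1}$. Hence $K$ has at most $k$ marked vertices. ∎

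### 2.2 Analysis of the Cost of Connecting $X$

Put $\tau=1/(16L)$, so that $2\tau\le1/16$. A vertex set $Q$ is *heavy* if $f(Q)\ge\tau$. It is *thin* if it is connected and $f(Q)<2\tau$. A set may be both. We call a vertex or a subgraph heavy if its vertex set is heavy. Let
$$Z_w=N_w\big[\{v:\ a_{wv}>1/4\}\big].$$
By Lemma 3, every vertex owned by $w$ lies in $Z_w$.

The next lemma says that a thin set behaves almost like a single vertex.

**Lemma 5.** *Let $Q$ be a thin set that meets $Z_w$, let $u\in Q$, and draw $(S,F)$ from $\mu_w$. Then $Q\subseteq D_w$, $a_{wu}>1/8$, and*
$$\Pr[Q\subseteq S]\ge a_{wu}-2\tau,\qquad \Pr\big[Q\cap N_w[S]\ne\emptyset\big]\le a_{wu}+2\tau .$$

*Proof.* Choose $U\supseteq Q$ with $\rho\notin U$ and $x(\delta(U))<2\tau$. We may take $U$ connected, by passing to the component of $G[U]$ that contains $Q$.

Suppose that $U\not\subseteq D_w$. Let $Q'$ be the vertex set of a shortest path in $G[U]$ from $Z_w$ to $V\setminus D_w$, and let $v$ be its last vertex. Then $Q'\setminus\{v\}\subseteq D_w$, $|Q'|\le\ell$ and $a_{wv}<1/8$. The first vertex lies in $Z_w$, so (3) or (4) gives $f(Q')>1/8$. This contradicts $f(Q')\le x(\delta(U))<2\tau$. Hence $U\subseteq D_w$.

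If $U$ meets $\partial_wS$, then $F$ joins a vertex of $U$ to $V\setminus D_w$, and so contains an edge of $\delta(U)$. This has probability less than $2\tau$. If $U$ avoids $\partial_wS$, then by connectivity either $U\subseteq S$ or $U\cap N_w[S]=\emptyset$. Therefore
$$\Pr[Q\subseteq S]\ \le\ a_{wu}\ \le\ \Pr\big[Q\cap N_w[S]\neq\emptyset\big]\ \le\ \Pr[Q\subseteq S]+2\tau,$$
which gives both probability bounds.

Finally, $Q$ contains $w$, or meets $N[\{v\}]$ for some $v$ with $a_{wv}>1/4$. In either case $Q$ meets $N_w[S]$ with probability above $1/4$. Hence $a_{wu}>1/4-2\tau>1/8$. ∎

We now cut the sampled edge sets into pieces.

**Lemma 6.** *Let $F\subseteq E$ and $\Phi\subseteq V$. There is a family of pairs $(Q,J)$, called pieces, with the following properties.*

1. *The graphs $J$ are edge-disjoint heavy trees with edges in $F$.*
2. *In each piece, $Q$ is a thin subset of $V(J)$ that contains an end of every edge of $J$.*
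3. *Every vertex joined to $\Phi$ by a path in $F$ is heavy, or lies in the set $Q$ of a piece, or lies in a thin set that meets $\Phi$.*

*Proof.* Take a forest in $F$ with root set $\Phi$ that spans the vertices joined to $\Phi$. Each non-heavy vertex $u$ holds a non-heavy tree $K(u)$ containing $u$, initially the single vertex $u$. We process the edges $u'u$, where $u$ is the parent of $u'$, in order of decreasing depth of $u'$. If $u'$ is heavy, we do nothing. Otherwise $u'$ gives up its tree as follows.

- If $u$ is heavy, we output the piece with $Q=V(K(u'))$ and $J=K(u')+u'u$.
- If $u$ is not heavy, let $K$ be the union of $K(u)$, $K(u')$ and the edge $u'u$. By subadditivity, $V(K)$ is thin. If $K$ is heavy, we output $(V(K),K)$ and reset $K(u)$ to the single vertex $u$. Otherwise we set $K(u)=K$.

Properties 1 and 2 hold by construction. A non-heavy vertex stays in a held tree at least until it enters the set $Q$ of a piece. At the end only roots hold trees, which proves property 3. ∎

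The vector $4\ell x$ satisfies the hypothesis of Fact A for $Y$, since $\rho\in Y$. So there is a tree containing $Y$ whose edge set $F_0$ satisfies
$$c(F_0)\le8\ell\,c(x)=72k^2c(x).$$
Put $F_{w,0}=F_0$ for all $w$. For each $j\in\{0,\dots,L\}$, the set $F_{w,j}$ then joins every vertex of $\partial_wS_{w,j}$ to $V\setminus D_w$. For $j=0$ this follows from Lemma 3 and $\rho\notin D_w$.

For each pair $(w,j)$, apply Lemma 6 to $F_{w,j}$ and $\Phi=V\setminus D_w$, making all choices by a fixed rule. A piece $(Q,J)$ of $(w,j)$ is *used* if $Q$ contains a vertex of $\partial_wS_{w,j}$ that is owned by $w$. Let $H$ be the union of the edge sets of the used pieces. The set $H$ serves only in the analysis.

**Lemma 7.** *Every vertex of $X$ lies in a heavy component of $(V,H)$.*

*Proof.* Let $v\in X$ have owner $w$. Since $v\notin B_w$, there is $j$ with $v\notin S_{w,j}$. Since $v\in N_w[B_w]\subseteq N_w[S_{w,j}]$, we get $v\in\partial_wS_{w,j}$. So property 3 of Lemma 6 applies to $v$. Its last alternative is excluded by Lemma 5, because $v\in Z_w$. Hence $v$ is heavy or lies in a used piece. The claim follows from the monotonicity of $f$. ∎

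**Lemma 8.** $\mathbb{E}[c(H)]\le(12L+1)\,c(x)$.

*Proof.* Only pieces of $(w,j)$ whose set $Q$ meets $Z_w$ can be used, so we consider only those. For such a piece, Lemma 5 gives $a_{wu}>1/8$ for all $u\in Q$. By (2), a given vertex $u$ satisfies this inequality for at most $8k$ vertices $w$.

*Pieces with $j=0$.* These pieces are deterministic. Such a piece can be used only if $Q$ contains a vertex $v\in\partial_wS_{w,0}$, and then $a_{wv}<1/2$ by Lemma 3. Moreover, $Q$ must meet $N_w[S_{w,i}]$ for all $i=1,\dots,L$. By Lemma 5, this has probability at most
$$(1/2+2\tau)^L\le(9/16)^L\le\frac1{1152k^3}.$$
The last inequality follows from $\ln(16/9)>0.57$ and $L\ge6\ln k+13$.

An edge of $F_0$ lies in at most one piece for each $w$, and one of its two ends is then in $Q$. So at most $16k$ pieces can put it into $H$. The expected weight contributed by $j=0$ is at most
$$\frac{16k}{1152k^3}\cdot72k^2c(x)=c(x).$$

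*Pieces with $j\ge1$.* Fix an edge $e$ and an end $u$ of $e$. For $w\in M$ put
$$p_w=\begin{cases}(a_{wu}-2\tau)^L&\text{if }a_{wu}\ge3/4,\\0&\text{otherwise,}\end{cases}\qquad\text{and}\qquad p=\sum_{w\in M}p_w .$$

Fix $w$ and $j\ge1$, and condition on $(S_{w,j},F_{w,j})$. Suppose that $e$ lies in a piece $(Q,J)$ of $(w,j)$ with $u\in Q$. If this piece is used, then both of the following events occur:

- (a) $Q$ meets $N_w[S_{w,i}]$ for every $i\in\{1,\dots,L\}\setminus\{j\}$;
- (b) no $w'$ that precedes $w$ has $Q\subseteq B_{w'}$.

Event (a) depends only on the other draws for $w$. Event (b) depends only on the order and on the draws for the other marked vertices. So the two events are independent. By Lemma 5, (a) has probability at most $(a_{wu}+2\tau)^{L-1}$.

To bound (b), let $w'\ne w$ satisfy $a_{w'u}\ge3/4$. Then $u\in Z_{w'}$, so Lemma 5 applies to $Q$ and $w'$. A set drawn from $\mu_{w'}$ thus contains $Q$ with probability at least $a_{w'u}-2\tau\ge1/2$. In particular $a_{w'v}\ge1/2$ for all $v\in Q$, so $Q\subseteq S_{w',0}$. It follows that $\Pr[Q\subseteq B_{w'}]\ge p_{w'}$.

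Generate the random order by independent uniform times in $[0,1]$. Then (b) has probability at most
$$\int_0^1\prod_{w'\ne w}(1-tp_{w'})\,dt\ \le\ \frac3{1+p}.$$
For $p\le2$ this inequality is trivial. For $p>2$ the integral is at most $\int_0^\infty e^{-t(p-1)}dt=1/(p-1)\le3/(1+p)$.

We now remove the conditioning, using $\Pr[e\in F_{w,j}]=x_e$, and sum over $w$ and $j\ge1$. The expected number of used pieces that contain $e$ and have $u\in Q$ is at most
$$L\,x_e\cdot\frac3{1+p}\sum_{w:\ a_{wu}>1/8}(a_{wu}+2\tau)^{L-1}.\tag{6}$$

The terms with $a_{wu}<3/4$ add up to at most $8k(13/16)^{L-1}\le1$, since $\ln(16/13)>1/5$. For $a=a_{wu}\ge3/4$ we have $a-2\tau\ge11/16$ and $4\tau L=1/4$. Hence
$$(a+2\tau)^{L-1}\le\frac43\Big(1+\frac{4\tau}{a-2\tau}\Big)^Lp_w\le\frac43e^{4/11}p_w\le2p_w .$$
The sum in (6) is therefore at most $1+2p$, and (6) is at most $6Lx_e$. Counting both ends of each edge, the pieces with $j\ge1$ contribute at most $12L\,c(x)$. ∎

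**Theorem 1.** $\mathbb{E}[\mathrm{st}(X)]\le45L\,c(T^*)$.

*Proof.* Contract each component of $(V,H)$ that meets $X$, and call the resulting vertices terminals. One terminal contains $\rho$, and by Lemma 7 all of them come from heavy sets. A cut that separates two terminals therefore separates a heavy set from $\rho$, and has $x$-value at least $\tau$. By Fact A, the terminals can be joined at weight at most $2c(x)/\tau=32L\,c(x)$.

These edges together with $H$ connect $X$. By Lemma 8,
$$\mathbb{E}[\mathrm{st}(X)]\le(12L+1+32L)\,c(x)\le45L\,c(T^*).\qquad∎$$

### 2.3 The Final Step

**Step 4.** Equip $X$ with the shortest path distances of $G$. To obtain a tour, apply Christofides' algorithm [6] to $X$. To obtain a tree, take a minimum spanning tree on $X$. Replace the chosen edges by shortest paths of $G$, and in the second case remove cycles.

**Theorem 2.** *For arbitrary nonnegative weights, there is a randomized algorithm that always returns a $k$-separating tour, of expected weight at most $135(\lceil6\ln k\rceil+13)$ times the minimum. The same holds for $k$-separating trees, with $90$ in place of $135$. The running time is $2^{O(k)}$ times a polynomial in the input size.*

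*Proof.* Take $M=V$, run Steps 1–4 for every root $\rho$, and keep the cheapest output. Each output contains its set $X$, so it is $k$-separating by Lemma 4. The running time follows from Lemma 2.

Consider a root on an optimal solution, and let OPT be the weight of that solution. A tour contains a tree on the same vertices, so $c(T^*)\le\mathrm{OPT}$ in both problems. A shortest tour through $X$ has weight at most $2\,\mathrm{st}(X)$. Hence the tree of Step 4 has weight at most $2\,\mathrm{st}(X)$, and the tour has weight at most $3\,\mathrm{st}(X)$. Theorem 1 gives the two bounds. ∎

## 3 Tours That Meet Every Long Path

In this section all weights equal 1 and $k\ge2$. A *$k$-path* is a path on $k$ vertices. Let $T^\circ$ be a smallest tree that meets every $k$-path, and let $t$ be its number of vertices.

Choose a maximal family of vertex-disjoint $k$-paths, and mark their vertices. The marked set $M$ has at most $kt$ elements, because $T^\circ$ meets each of these paths. By maximality, $G-M$ has no $k$-path.

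**Lemma 9.** *Some tree $T\supseteq T^\circ$ with at most $2(t-1)$ edges leaves at most $k^2$ marked vertices in each component of $G-V(T)$.*

*Proof.* In each component of $G-V(T^\circ)$, take a depth-first search tree rooted at a neighbour of $T^\circ$. Every path from a root has at most $k-1$ vertices.

Let $I$ be the set of vertices with more than $k^2$ marked descendants, where a vertex counts as its own descendant. The set $I$ is closed under taking ancestors. The members of $I$ with no child in $I$ have disjoint sets of descendants, so there are at most $kt/(k^2+1)$ of them. Therefore
$$|I|\le\frac{(k-1)kt}{k^2+1}<t .$$

Adding $I$ to $T^\circ$, with one edge per new vertex, gives a tree $T$ with at most $2(t-1)$ edges. Every edge of $G-V(T^\circ)$ joins a vertex to one of its ancestors. So each component of $G-V(T)$ lies among the descendants of a single vertex outside $I$, and has at most $k^2$ marked vertices. ∎

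**Theorem 3.** *For unit weights and every fixed $k\ge2$, there is a randomized polynomial-time algorithm that returns a tree meeting every $k$-path, of expected weight $O(\log k)$ times the minimum. The same holds for tours. The constant in the factor is absolute.*

*Proof.* We try every root and keep the best result, so we may assume $\rho\in V(T^\circ)$. Run Steps 1–4 for trees, with the marked set $M\cup\{\rho\}$ and with $k^2$ in place of $k$. Put $L'=\lceil12\ln k\rceil+13$. By Lemma 9 and Theorem 1, we obtain a tree $T_1$ containing $\rho$ with
$$\mathbb{E}[c(T_1)]\le2\cdot45L'\cdot2(t-1)=180L'(t-1).$$

Each component of $G-V(T_1)$ has at most $k^2$ marked vertices, and its unmarked part has no $k$-path. Contracting $T_1$ into a vertex $z$ therefore gives a graph of treewidth at most $k^2+k+1$. By Fact B, we can find in this graph a smallest tree $T_2$ that contains $z$ and meets every $k$-path avoiding $z$. The image of $T^\circ$ is connected, contains $z$ and meets all these paths. Hence $c(T_2)\le t-1$.

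The edges of $T_1$ and $T_2$ form a tree of $G$ that meets every $k$-path. Its expected weight is at most $(180L'+1)(t-1)$.

Doubling this tree gives a tour. Every tour that meets all $k$-paths has weight at least $t-1$, so the factor for tours is at most $2(180L'+1)$. ∎

A nonempty connected set of $s$ vertices is spanned by a tree with $s-1$ edges. For $\alpha\ge1$ we have $\alpha(t-1)+1\le\alpha t$. If $G$ has no $k$-path, the empty set is a cover. Theorem 3 therefore has the following consequence.

**Corollary 1.** *For every fixed $k\ge2$, the unweighted connected $k$-path vertex cover problem has a randomized polynomial-time algorithm with expected approximation factor $O(\log k)$.*

Unit weights are used only in bounding the weight of the tree in Lemma 9. We do not know whether Theorem 3 extends to arbitrary edge weights.
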